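# When Can Pseudo-Labels Be Trusted? Instance Credibility Inference for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance Credibility Inference (ICI) finds wrong pseudo-labels as the nonzero incidental parameters of a linear model. Its identifiability theorem needs an irrepresentability condition, and errors that are large relative to a restricted eigenvalue. We give an identifiability theory for an arbitrary $n\times d$ feature matrix. A subsampling procedure recovers all errors and their signs once each error exceeds its own standard error, computed after a worst-case deletion of instances, by a factor $O(\sqrt{d+\log n})$. It needs no irrepresentability and takes time $2^{O(d)}n$ per response at fixed confidence. We also show that a single separation parameter $\Delta$ governs the problem. The minimax error probability lies between $\Phi(-\Delta/2\sigma)$ and $n^{O(d)}e^{-\Delta^2/8\sigma^2}$, so for fixed $d$ we obtain a condition that is necessary and sufficient up to a constant factor. Finally, we exhibit a design on which our procedure identifies errors of order $\sigma\sqrt{\log n}$, while ICI, the usual nonconvex penalties and best subset selection all need order $\sigma\sqrt n$.

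## 1 Introduction

A few-shot classifier can enlarge its training set by labeling new instances itself, provided the wrong pseudo-labels are kept out. Wang, Zhang, Yao and Fu [1] model $n$ instances with $d$ features and $c$ classes by

$$Y=X\beta^*+\gamma^*+\varepsilon. \tag{1}$$

The nonzero rows of $\gamma^*\in\mathbb R^{n\times c}$ mark the wrongly labeled instances. Their method, ICI, reduces the features to a small dimension ($d=5$) and fits (1) with an $\ell_1$ penalty on $\gamma$.

Their main theorem recovers $\operatorname{sign}(\gamma^*)$ under three conditions: restricted eigenvalue, irrepresentability and large error. In the 2000 episodes examined in [1], irrepresentability failed in 793, and all three conditions held in only 43. It is therefore natural to ask which conditions the problem itself requires.

Best subset selection is known to avoid irrepresentability. However, it can prefer a coherent group of wrong labels to the correct ones, even when each wrong label is easy to detect. Our approach avoids comparing explanations by their total fit. We generate a short list of candidate error patterns, discard any candidate that involved a borderline decision, and test the rest in pairs.

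**Contributions.**

(i) For every design, we recover $\operatorname{sign}(\gamma^*)$ under one instance-wise large-error condition. The running time is linear in $n$ for fixed $d$ and polynomial for $d=O(\log n)$ (Theorem 1).

(ii) For every design, we determine the minimax error exponent with its exact constant (Theorem 2). For fixed $d$, this gives a necessary and sufficient condition for identifiability up to a constant factor.

(iii) We prove a gap of order $\sqrt{n/\log n}$ between our procedure and every least squares estimator with a symmetric monotone penalty (Proposition 3).

(iv) We show that the dimension term in the separation condition has the optimal worst-case order (Proposition 4).

**Scope.** The procedure is a new estimator for model (1), and it takes upper bounds on the noise level and the number of errors as inputs. Its constants are larger than those of [1], and it is aimed at small $d$. We improve the exact-recovery conclusion of [1]. The other conclusion there is the absence of false positives without a large-error assumption. Proposition 3 shows that no procedure can guarantee this for all sparse errors and also reach our threshold.

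## 2 Related work

### 2.1 Incidental parameters

The theorem of [1] builds on the Lasso analysis of Wainwright [2]. Later exact-recovery theorems for training set debugging [3] and noisy labels [4] keep the same three conditions. When irrepresentability fails, [4] controls a false selection rate instead. She and Owen [5] proposed nonconvex penalties for (1).

### 2.2 Selection without irrepresentability

The closest guarantees are for best subset selection [6], [7], and its version for (1) by Insolia et al. [8]. They require the squared distance from the truth to a wrong support to be of order $\sigma^2\log n$ *for each misplaced index*. Our separation condition has no factor counting misplaced indices. Exact minimization of such nonconvex objectives is possible in time $n^{O(d)}$ [9].

Gao, Tai and Aragam [10] showed, for random Gaussian designs, that a lower bound on the coefficients can be used to improve on best subset selection. Their method runs a sequential tournament over all supports. We use the same tournament format, for fixed designs and on a much shorter list. One of our two pairwise tests is the closest-pair test for convex hypotheses [11].

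### 2.3 Random subsampling

Fitting random subsets goes back to RANSAC [12], and growing a clean subset by studentized residuals appears in [13]. Our analysis uses the sampling lemma of Gärtner and Welzl [14], whose counterpart for leverage scores is in [15]. It also uses determinant-maximizing volumetric spanners [16]. The additional idea here is that discarding borderline runs confines the data-dependent candidates to a short list that does not depend on the noise.

## 3 Methodology

### 3.1 Problem formulation

The matrix $X\in\mathbb R^{n\times d}$ is arbitrary, with rows $x_i^\top$ and $1\le d\le n$. The matrix $\gamma^*$ is nonrandom and has at most $k\ge1$ nonzero entries in each column. Each column $e$ of $\varepsilon$ satisfies

$$\mathbb E\exp(u^\top e)\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^n. \tag{2}$$

This covers independent centered sub-Gaussian entries with parameter $\sigma>0$. It implies $\mathbb P(u^\top e\ge r)\le e^{-r^2/2\sigma^2}$ for $\|u\|\le1$ and $r>0$.

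We process the columns separately and flag an instance if any column flags it. From now on, $y,\beta^*,\gamma^*,\varepsilon$ refer to one column. We write

$$\mu=X\beta^*+\gamma^*,\quad s^*=\operatorname{sign}(\gamma^*),\quad S=\operatorname{supp}(\gamma^*),\quad P=I-X(X^\top X)^\dagger X^\top .$$

For $r\in\mathbb R$, let $[r]_\theta=\operatorname{sign}(r)\mathbf 1\{|r|>\theta\}$.

### 3.2 Credibility relative to a trusted set

For $G\subseteq[n]$ and $i\notin G$, define the leverage

$$\ell_i(G)=\min\{\|\alpha\|^2:X_G^\top\alpha=x_i\},$$

with value $\infty$ if there is no such $\alpha$. It does not increase when $G$ grows. When finite, it equals $x_i^\top(X_G^\top X_G)^\dagger x_i$. With $\alpha$ the minimizer, the studentized residual is

$$t_i(G;y)=\frac{y_i-\alpha^\top y_G}{\sqrt{1+\ell_i(G)}},$$

and we set $t_i(G;y)=0$ if $\ell_i(G)=\infty$. In both cases $t_i(G;\cdot)$ is a linear functional of norm at most one.

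For $i\in T$, put $w_i(T)=\sqrt{1+\ell_i(T^c)}\ge1$. This is the standard error, in units of $\sigma$, for estimating $\gamma_i^*$ when the instances outside $T$ are known to be clean. By construction,

$$G\cap S=\emptyset\ \Longrightarrow\ t_i(G;\mu)=\gamma_i^*/w_i(G^c). \tag{3}$$

We also have

$$\min_{\operatorname{supp}u\subseteq T,\ u_i=1}\|Pu\|^2=\min_\beta\big\{(1-x_i^\top\beta)^2+\|X_{T^c}\beta\|^2\big\}=w_i(T)^{-2}. \tag{4}$$

For the last equality, substitute $x_i^\top\beta=\alpha^\top X_{T^c}\beta$ and note that $\alpha$ lies in the range of $X_{T^c}$. If the leverage is infinite, both sides are zero. In particular, when $P_{TT}$ is invertible,

$$w_i(T)^2=[(P_{TT})^{-1}]_{ii}\le 1/\lambda_{\min}(P_{TT}). \tag{5}$$

### 3.3 Threshold classes

A *threshold class* is specified by a set $\mathcal S\subseteq\{-1,0,1\}^n$ of at least two patterns, each with at most $k$ nonzero entries, and thresholds $a_i(s)>0$ for $i\in\operatorname{supp}s$. The class is $\Theta=\bigcup_{s\in\mathcal S}\Theta_s$, where

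$$\Theta_s=\{\gamma:\ s_i\gamma_i\ge a_i(s)\text{ if }s_i\ne0,\ \ \gamma_i=0\text{ if }s_i=0\}.$$

The conditions of [1] have this form. The set $\mathcal S$ can also encode that the labeled instances are clean. We call the class *hereditary* if setting an entry of a pattern in $\mathcal S$ to zero gives another pattern in $\mathcal S$. The *separation* of the class is

$$\Delta=\min_{s\ne s'\in\mathcal S}\operatorname{dist}(P\Theta_s,P\Theta_{s'}).$$

These distances are attained because the sets are polyhedra.

### 3.4 The inference procedure

Two distinct patterns $s,s'$ can be compared in either of two ways.

**Residual test.** Let $T=\operatorname{supp}s\cup\operatorname{supp}s'$, and let $i$ be the first index with $s_i\ne s'_i$. The winner is the pattern whose $i$th entry equals $[t_i(T^c;y)]_z$, with $z$ defined below. If neither matches, $s$ wins.

**Class test.** Fix a closest pair $\pi\in P\Theta_s$, $\pi'\in P\Theta_{s'}$. The winner is $s$ if $(\pi-\pi')^\top\big(y-\frac{\pi+\pi'}2\big)>0$, and $s'$ otherwise.

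For the residual test, a pattern is *admissible* if it has at most $k$ nonzero entries. For the class test, it is admissible if it lies in $\mathcal S$.

Given $\delta\in(0,1/2)$ and an integer $m\ge0$, set

$$p=\frac{2d}{m+1+2d},\qquad q=\frac{2d}{\max(k,m)+1+2d},$$

$$N=\Big\lceil 2d\,(1-q)^{-k}(p/q)^{2d-1}\log\frac{2c}{\delta}\Big\rceil,\qquad z=\sigma\sqrt{2\log\frac{12cnN}{\delta}}.$$

Call a residual $t$ *borderline* if $z<|t|\le3z$.

**Algorithm 1: Inference for one column.**

Run the following trial $N$ times independently.

1. Draw $R\subseteq[n]$, including each index independently with probability $q$.
2. Let $J=\{i\notin R:\ell_i(R)\le1\}$. Abort the trial if $t_i(R;y)$ is borderline for some $i\in J$. Otherwise set $G=R\cup\{i\in J:|t_i(R;y)|\le2z\}$.
3. Abort the trial if $t_i(G;y)$ is borderline for some $i\notin G$. Otherwise set $s_i=0$ for $i\in G$, and $s_i=[t_i(G;y)]_{2z}$ for $i\notin G$.
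4. Add $s$ to the list if it is admissible.

Scan the list, testing the current winner against each subsequent pattern that differs from it. Return the final winner $\hat s$, or $0$ if the list is empty.

With the residual test, each trial and each test costs $O(nd^2)$ arithmetic operations, so all $c$ columns cost $O(cNnd^2)$. The class test also needs access to $\mathcal S$ and the thresholds, and solves one convex quadratic program in at most $2k$ variables.

## 4 Identifiability for every design

We first recall the theorem of [1], for $c=1$. Let $\kappa=\max_{i\notin S}P_{ii}$. The conditions are:

- (C1) $C_{\min}=\lambda_{\min}(P_{SS})>0$.
- (C2) $\|P_{S^cS}(P_{SS})^{-1}\|_\infty\le1-\eta$ for some $\eta\in(0,1]$.
- (C3) $\min_{i\in S}|\gamma_i^*|>h:=\lambda\eta/\sqrt{C_{\min}\kappa}+\lambda\|(P_{SS})^{-1}s_S^*\|_\infty$.

If the penalty level satisfies $\lambda\ge2\sigma\sqrt{\kappa\log n}/\eta$, then under C1–C3, ICI returns $s^*$ with probability at least $1-2/n$.

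We use the following assumptions instead.

**(A1: Instance-wise large error)** For every $i\in S$ and every $D\subseteq[n]$ with $|D|\le m$,

$$|\gamma_i^*|\ge 6z\,w_i(S\cup D).$$

**(A2: Separation)** $\gamma^*$ belongs to a known threshold class with $\Delta\ge2z$.

**Theorem 1 (Identifiability).** *Let $X$ be arbitrary. Suppose that each column falls under one of the following cases.*

1. *A1 holds with $m\ge k$, and the residual test is used.*
2. *A1 and A2 hold with any $m\ge0$, and the class test is used.*
3. *$\gamma^*$ belongs to a known hereditary class with $\Delta\ge6z$, and the class test is used with $m=0$.*

*Then, with probability at least $1-\delta$, Algorithm 1 returns $\operatorname{sign}(\gamma^*)$ in all $c$ columns. In particular, the unflagged instances are exactly the correctly labeled ones.*

Three choices of $m$ are useful. The bounds below follow from $(1-q)^{-k}\le\exp\big(2dk/(\max(k,m)+1)\big)$.

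| $m$ | $N/\log(2c/\delta)$ | $z^2/\sigma^2$ |
|---|---|---|
| $0$ | $(e+k/d)^{O(d)}$ | $O(d\log(e+k/d)+\log(cn/\delta))$ |
| $k$ | $O(de^{2d})$ | $O(d+\log(cn/\delta))$ |
| $\max(k,\lceil dk/\log n\rceil)$ | $O(dn^2)$ | $O(\log(cn/\delta))$ |

Next we ask how much separation is necessary. Take $c=1$ and let

$$\mathcal E^*=\inf_{\hat s}\sup\mathbb P(\hat s\ne s^*),$$

where the supremum is over $\beta^*$, $\gamma^*\in\Theta$ and noise laws satisfying (2). Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Exact error exponent).** *For every design and threshold class,*

$$\mathcal E^*\ge\Phi(-\Delta/2\sigma).$$

*If every threshold is at least $\Delta$, which is automatic for hereditary classes, then*

$$\mathcal E^*\le(4n)^6\,(2en/d)^d\exp(-\Delta^2/8\sigma^2).$$

*For such classes, $-\log\mathcal E^*=(1+o(1))\Delta^2/8\sigma^2$ whenever $\Delta^2/(\sigma^2d\log(en/d))\to\infty$.*

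All proofs are in the appendices.

**Remark (A necessary and sufficient condition).** Fix $d$, and take $c=1$ and $\delta=2/n$ as in [1]. On every design, a hereditary class can be identified with error at most $\delta$ only if $\Delta\ge2\sigma\Phi^{-1}(1-2/n)\asymp\sigma\sqrt{\log n}$. Algorithm 1 identifies it, with polynomially many trials, once $\Delta\ge C_d\,\sigma\sqrt{\log n}$.

**Remark (Instance-wise thresholds).** Let $W_i(r)=\max\{w_i(T):i\in T,\ |T|\le r\}$. Consider all patterns with at most $k$ nonzero entries, with a threshold $a_i$ for instance $i$. By case 1 with $m=k$, it suffices that

$$a_i\ge6z\,W_i(2k)\quad\text{for all }i,$$

and the algorithm need not know the $a_i$. By Theorem 2 and Lemma 7, it is necessary that

$$a_i\ge2\sigma\Phi^{-1}(1-\delta)\,W_i(k)\quad\text{for all }i.$$

The two bounds use different deletion sizes, but finiteness of every $W_i(2k)$ is necessary too. Otherwise (4) gives a nonzero $2k$-sparse vector $u$ with $Pu=0$. A large multiple of $u$ is a difference of two members of the class with disjoint supports, so $\Delta=0$.

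**Remark (Comparison with C1–C3).** Fix $\lambda$, and take any threshold class whose members satisfy the hypotheses of [1]. The guarantee for ICI and the lower bound in Theorem 2 force $\Delta\ge2\sigma\Phi^{-1}(1-2/n)$. By (5), C3 also gives $|\gamma_i^*|\ge2\sigma\sqrt{\log n}\,w_i(S)$. Thus C1–C3 imply A1 with $m=0$ and A2, up to a factor $O(\sqrt d)$ in the noise level. The next section shows that the converse fails by a polynomial factor.

## 5 Examples

### 5.1 Comparison with penalized estimators

Call a penalty $\operatorname{pen}:\mathbb R^n\to[0,\infty]$ with $\operatorname{pen}(0)=0$ *symmetric monotone* if it depends only on the multiset $\{|\gamma_i|\}$ and is nondecreasing in each $|\gamma_i|$. Examples are the $\ell_1$ penalty of ICI, SCAD, MCP, SLOPE and the $\ell_0$ penalty. A cardinality constraint also qualifies, and gives best subset selection, which here is least trimmed squares.

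Take $d=c=1$ and $n=101k$. There are $100k$ *light* instances with $x_i=1$, and $k$ *heavy* instances with $x_i=10\sqrt k$. Let $\beta^*=0$, let $S$ be the heavy set, and let $\gamma_i^*=g>0$ on $S$.

After any $2k$ deletions, at least $99k$ rows remain. Hence $W_i(2k)^2\le1+100/99<9/4$. By Theorem 1 with $m=k$, Algorithm 1 succeeds as soon as

$$g\ge9z=O\big(\sigma\sqrt{\log(n/\delta)}\big).$$

**Proposition 3.** *On this design the following hold.*

1. *Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $g\le\sigma\sqrt k$. With probability $1-e^{-\Omega(k)}$, simultaneously for all symmetric monotone penalties, no global minimizer of $\|y-X\beta-\gamma\|^2+\operatorname{pen}(\gamma)$ has $\operatorname{supp}\gamma=S$.*
2. *Suppose a procedure has no false positives with probability at least $1-\delta$, for all coefficients, all $k$-sparse errors and all noise laws satisfying (2). If $g\le\sigma\sqrt k/10$, then under some such noise law with independent entries, it flags no member of $S$ with probability at least $1-\delta-e^{-k/6}$.*

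Part 1 holds for all penalties at once, so it also covers data-dependent tuning.

### 5.2 Influence of the dimension

**Proposition 4.** *Let $d\ge1$ and $L\ge256$ be integers, $k=2dL$ and $n\ge k$. There are a design and a threshold class such that every member satisfies A1 with $m=0$, every threshold is at least $\Delta$, and*

$$\Delta\ge\frac{\sigma}{16}\sqrt{d\log\frac{k}{8d}},\qquad\text{yet}\qquad\mathcal E^*\ge\frac12 .$$

So the term $d\log(e+k/d)$ required by A2 at $m=0$ has the optimal order. Taking $n=k$ shows that the upper bound in Theorem 2 needs a factor $(n/d)^{\Omega(d)}$ for large $d$.

## 6 Conclusion

In low feature dimension, exact identification of wrong pseudo-labels is governed by the separation between error patterns. This separation gives the exact error exponent on every design. Under an explicit instance-wise condition, identification takes time linear in the number of instances, and it can succeed far below the threshold of penalized least squares. We have not determined whether the additive $d$ in $z^2$, or the exponential dependence of the running time on $d$, is necessary when $m=k$.

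## Appendix A: Proof of Theorem 1

Call a sample $R$ *good* if $R\cap S=\emptyset$ and the set $D(R)=\{i\notin S\cup R:\ell_i(R)>1\}$ has at most $m$ elements.

**Proposition 5.** *For every $X$ and every $S$ with $|S|\le k$,*

$$\mathbb P(R\text{ is good})\ge\frac1{2d}(1-q)^k(q/p)^{2d-1}.$$

*Proof.* Put $b=2d-1$. As $\rho\downarrow0$, the quantity $x_j^\top(\rho I+X_B^\top X_B)^{-1}x_j$ increases to $\ell_j(B)$. Fix $\rho>0$ so small that it exceeds $1$ for each of the finitely many pairs $(B,j)$ with $\ell_j(B)>1$.

Order the subsets $B\subseteq[n]$ of size at most $b$ by $\det(\rho I+X_B^\top X_B)$, breaking ties by a fixed total order. Let $B(A)$ be the highest such subset contained in $A$. We claim that

$$\ell_j(B(A))\le1\quad\text{for all }j\in A\setminus B(A). \tag{6}$$

Write $B=B(A)$. If $|B|<b$, then adding $j$ cannot increase the determinant, so $x_j=0$ and (6) holds.

If $|B|=b$, let $Q=\rho I+X_B^\top X_B+x_jx_j^\top$ and $h_l=x_l^\top Q^{-1}x_l$ for $l\in B\cup\{j\}$. These $2d$ numbers sum to at most $d$. Removing $l$ multiplies $\det Q$ by $1-h_l$, so the maximality of $B$ makes $h_j$ the smallest of them. Hence $h_j\le1/2$. The Sherman–Morrison formula gives

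$$x_j^\top(\rho I+X_B^\top X_B)^{-1}x_j=\frac{h_j}{1-h_j}\le1,$$

and the choice of $\rho$ yields (6).

Now let $A$ contain each element of $S^c$ independently with probability $p$, and define

$$V=\{j\in S^c\setminus A:\ j\in B(A\cup\{j\})\}.$$

For $j\in S^c$, conditioning on $A\setminus\{j\}$ shows that $\mathbb P(j\in V)=\frac{1-p}{p}\mathbb P(j\in B(A))$. Summing over $j$,

$$\mathbb E|V|\le b\,\frac{1-p}{p}=\frac{2d-1}{2d}(m+1).$$

By Markov's inequality, $|V|\le m$ with probability at least $1/(2d)$.

Every $j\in S^c\setminus(V\cup B(A))$ has $\ell_j(B(A))\le1$. For $j\in A$ this is (6). For $j\notin A$, we have $j\notin B(A\cup\{j\})$, hence $B(A\cup\{j\})=B(A)$, and we apply (6) to $A\cup\{j\}$.

Since $q\le p$, we may generate $R\setminus S$ by keeping each element of $A$ with probability $q/p$, and generate $R\cap S$ independently. Given $A$, the event $\{B(A)\subseteq R,\ R\cap S=\emptyset\}$ has probability at least $(q/p)^b(1-q)^k$. On this event, monotonicity of leverage gives $D(R)\subseteq V$. ∎

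**Lemma 6.** *Let $\Delta>0$, $\gamma^*\in\Theta$ and $s\in\mathcal S\setminus\{s^*\}$. There is a nonrandom unit vector $u$ such that $s^*$ wins the class test against $s$ whenever $u^\top\varepsilon>-\Delta/2$.*

*Proof.* Let $\pi\in P\Theta_{s^*}$ and $\pi'\in P\Theta_s$ be the closest pair, and put $u=(\pi-\pi')/\|\pi-\pi'\|$. Then $Pu=u$. Since $\pi$ is the projection of $\pi'$ onto the convex set $P\Theta_{s^*}$, we have $u^\top\mu=u^\top P\gamma^*\ge u^\top\pi$. Therefore

$$u^\top\Big(y-\frac{\pi+\pi'}2\Big)\ge\frac\Delta2+u^\top\varepsilon>0. \qquad∎$$

**Lemma 7.** *In a hereditary class, $\Delta\le a_i(s)/w_i(\operatorname{supp}s)\le a_i(s)$ for all $s\in\mathcal S$ and $i\in\operatorname{supp}s$.*

*Proof.* By (4), there is a vector $u$ supported in $\operatorname{supp}s$ with $u_i=s_ia_i(s)$ and $\|Pu\|=a_i(s)/w_i(\operatorname{supp}s)$. Let $s'$ be $s$ with entry $i$ set to zero. For large $\tau$, we have $\tau s'\in\Theta_{s'}$ and $\tau s'+u\in\Theta_s$. Hence $\Delta\le\|Pu\|$. ∎

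**Proof of Theorem 1.** By Lemma 7, case 3 is a special case of case 2. It suffices to bound the failure probability for one column by $\delta/c$ in cases 1 and 2.

By Proposition 5 and the choice of $N$, some sample is good except with probability $\delta/(2c)$. Condition on the $N$ samples, which are independent of $\varepsilon$, and assume that one is good.

*Step 1: a list that does not depend on the noise.* For each sample $R$, run steps 2 and 3 of the trial on $\mu$ in place of $y$, ignoring the instructions to abort. This produces a set $G^\circ$ and a pattern $s^\circ$, both nonrandom given $R$. Associate the following linear functionals with the trial:

- $t_i(R;\cdot)$ for $i\in J$;
- $t_i(G^\circ;\cdot)$ for $i\notin G^\circ$;
- if $s^\circ$ is admissible and differs from $s^*$, the functional used to compare them. This is $t_i(T^c;\cdot)$ in case 1, and $u^\top(\cdot)$ from Lemma 6 in case 2.

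Altogether there are at most $(2n+1)N$ functionals, each of norm at most one. Let $E$ be the event that all of them have absolute value less than $z$ at $\varepsilon$. By (2),

$$\mathbb P(E^c)\le6nNe^{-z^2/2\sigma^2}=\delta/(2c).$$

We work on $E$ from now on.

*Step 2: every completed trial outputs its $s^\circ$.* Let $t$ be a residual functional with $|t(\varepsilon)|<z$, and suppose $t(y)$ is not borderline. If $|t(y)|\le z$, then $|t(\mu)|<2z$. If $|t(y)|>3z$, then $|t(\mu)|>2z$ and the signs agree. In both cases $[t(y)]_{2z}=[t(\mu)]_{2z}$.

Applying this to $t_i(R;\cdot)$ gives $G=G^\circ$. Applying it next to $t_i(G^\circ;\cdot)$ gives $s=s^\circ$.

*Step 3: a good trial outputs $s^*$.* Let $R$ be good and write $D=D(R)$. By (3), $t_i(R;\mu)=0$ for $i\in J\setminus S$. For $i\in J\cap S$, (3) and A1 give $|t_i(R;\mu)|\ge6z/\sqrt2>4z$. So step 2 of the trial does not abort, and $G=G^\circ=(S\cup D)^c$.

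Applying (3) again gives $t_i(G;\mu)=0$ for $i\in D$. For $i\in S$, since $|D|\le m$,

$$s_i^*\,t_i(G;\mu)=\frac{|\gamma_i^*|}{w_i(S\cup D)}\ge6z.$$

So step 3 of the trial does not abort either. It outputs $s^*$, which is admissible.

*Step 4: $s^*$ wins every test it enters.* Let $s\ne s^*$ be in the list. By Step 2, it equals some $s^\circ$, so its comparison functional is covered by $E$.

In case 2, $s^*$ wins by Lemma 6, because $z\le\Delta/2$.

In case 1, $T=S\cup\operatorname{supp}s$ satisfies $|T\setminus S|\le k\le m$. At the tested index $i$, (3) and A1 show that $t_i(T^c;\mu)=0$ if $i\notin S$, and $s_i^*t_i(T^c;\mu)\ge6z$ if $i\in S$. Thus $[t_i(T^c;y)]_z=s_i^*\ne s_i$, and $s^*$ wins.

Once the scan reaches $s^*$, it keeps $s^*$ to the end. A union bound over the $c$ columns completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Lower bound.** Choose $\gamma,\gamma'\in\Theta$ with different sign patterns and $\|P(\gamma-\gamma')\|=\Delta$. Choose $\beta'$ with $X\beta'=(I-P)(\gamma-\gamma')$. The mean vectors $\gamma$ and $X\beta'+\gamma'$ are then at distance $\Delta$. Under $\mathcal N(0,\sigma^2I)$ noise, the smallest average error of a test between them is $\Phi(-\Delta/2\sigma)$.

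**Upper bound.** The assertion about hereditary classes is Lemma 7. We may assume $\Delta>0$. Call $s\in\mathcal S$ a *candidate* if some $\beta$ satisfies, for all but at most three indices $i$,

$$|y_i-x_i^\top\beta|<\Delta/4\ \text{ if }s_i=0,\qquad s_i(y_i-x_i^\top\beta)>3\Delta/4\ \text{ if }s_i\ne0. \tag{7}$$

The estimator scans the candidates using the class test.

Let $F$ be the event that at most three indices have $|\varepsilon_i|\ge\Delta/4$. If $F$ fails, then $u^\top\varepsilon\ge\Delta/2$ for some unit vector $u$ with four entries equal to $\pm1/2$. There are $16\binom n4\le n^4$ such vectors, so

$$\mathbb P(F^c)\le n^4e^{-\Delta^2/8\sigma^2}.$$

On $F$, the pattern $s^*$ is a candidate with witness $\beta^*$, because all thresholds are at least $\Delta$.

Consider the at most $2n$ nonrandom hyperplanes $x_i^\top\beta=\mu_i\pm\Delta/2$ with $x_i\ne0$. They cut $\mathbb R^d$ into at most $\sum_{j\le d}\binom{2n}j\le(2en/d)^d$ open cells. On each cell, the pattern $([\mu_i-x_i^\top\beta]_{\Delta/2})_{i\le n}$ is constant. Let $\mathcal L$ be the set of patterns within Hamming distance six of one of these cell patterns. This set is nonrandom, and

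$$|\mathcal L|\le(2n+1)^6(2en/d)^d.$$

On $F$, every candidate $s$ lies in $\mathcal L$. Indeed, the inequalities (7) are strict, so we may take the witness $\beta$ in an open cell. For all but six indices, both (7) and $|\varepsilon_i|<\Delta/4$ hold, and together they give $s_i=[\mu_i-x_i^\top\beta]_{\Delta/2}$.

By Lemma 6, $s^*$ beats every other pattern in $\mathcal L\cap\mathcal S$, except with probability $|\mathcal L|e^{-\Delta^2/8\sigma^2}$. Finally, $n^4+|\mathcal L|\le(4n)^6(2en/d)^d$.

The asymptotic statement follows because the logarithm of this prefactor is $O(d\log(en/d))$, and $-\log\Phi(-r)\sim r^2/2$ as $r\to\infty$. ∎

## Appendix C: Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Put $\nu=g/(10\sqrt k)$.

*Part 1.* Let $\bar\varepsilon$ be the mean of the noise on the light instances, and let $Q_0=\sum_{j\notin S}(\varepsilon_j-\bar\varepsilon)^2$. Since $\Phi(-2)>0.02$, standard binomial, Gaussian and chi-squared tail bounds show that the following hold with probability $1-e^{-\Omega(k)}$:

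- at least $k$ light instances have $\varepsilon_j\le-2\sigma$, and at least one has $\varepsilon_j\ge2\sigma$;
- $10\sqrt k\,|\bar\varepsilon|\le\sigma\sqrt k/2$;
- $\sum_{i\in S}\varepsilon_i^2\le\frac32k\sigma^2$.

On this event, suppose that a minimizer $(\hat\beta,\hat\gamma)$ has $\operatorname{supp}\hat\gamma=S$. Write $r=y-X\hat\beta$. Some light instance $j$ has $|r_j|\ge2\sigma$.

For $i\in S$, move the entry $\hat\gamma_i$ to position $j$ and give it the sign of $r_j$. The penalty is unchanged, so optimality gives

$$(r_i-\hat\gamma_i)^2+r_j^2\le r_i^2+(|r_j|-|\hat\gamma_i|)^2.$$

Since $\hat\gamma_i\ne0$, this implies $|r_i|\ge|r_j|\ge2\sigma$. Put $g_i=\min(|\hat\gamma_i|,2\sigma)$. The squared loss of the minimizer is then at least

$$Q_1:=Q_0+\sum_{i\in S}(2\sigma-g_i)^2.$$

Now take $\beta=\nu$, and place the values $-g_i$ on $k$ distinct light instances with $\varepsilon_j\le-2\sigma$. The penalty of this competitor is at most $\operatorname{pen}(\hat\gamma)$. Each placement acts on a residual $\varepsilon_j-\nu\le-2\sigma$, so it lowers the squared loss by at least $4\sigma^2-(2\sigma-g_i)^2$. The competitor's squared loss is therefore at most

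$$Q_1+100k(\nu-\bar\varepsilon)^2+\sum_{i\in S}\varepsilon_i^2-4k\sigma^2\le Q_1+\Big(\frac94+\frac32-4\Big)k\sigma^2<Q_1.$$

This contradicts optimality.

*Part 2.* Take zero noise on $S$. On the light instances, take $\varepsilon_j=\nu(1-200\xi_j)$ with independent $\xi_j\sim\mathrm{Bernoulli}(1/200)$. These variables are centered and have range $200\nu\le2\sigma$, so (2) holds by Hoeffding's lemma.

The data can be written as $y=X\nu+\gamma'$, where $\gamma'_j=-200\nu\xi_j$ on the light instances and $\gamma'=0$ on $S$. By Chernoff's bound, $\gamma'$ is $k$-sparse with probability at least $1-e^{-k/6}$. For each such $\gamma'$, apply the assumed guarantee with coefficient $\nu$, error $\gamma'$ and zero noise. It shows that the procedure flags no heavy instance with probability at least $1-\delta$. ∎

**Proof of Proposition 4.** Put $\theta^2=\sigma^2\log(L/4)/8$. Let $M\ge2$ be large, and set $H=M^{L+1}$ and $v_l=\theta M^{-l}$.

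*Construction.* For each $j\in[d]$ and $l\in[L]$, create a *pin* row with feature $He_j$ and a *gauge* row with feature $M^le_j$. Any remaining rows have zero feature and zero mean.

A Hamming ball of radius less than $d/2$ in $[L]^d$ has at most $2^dL^{d/2}$ points. Greedy selection therefore gives a code $\mathcal C\subseteq[L]^d$ with minimum distance at least $d/2$ and $|\mathcal C|\ge(L/4)^{d/2}\ge8$.

For $\omega\in\mathcal C$, let $\beta_j^\omega=v_{\omega_j}$. Define the mean vector $\mu^\omega$ to equal $Hv_l$ at pin $(j,l)$, and $\theta M^{l-\omega_j}\mathbf 1\{l\le\omega_j\}$ at gauge $(j,l)$. Then $\gamma^\omega=\mu^\omega-X\beta^\omega$ equals

$$H(v_l-v_{\omega_j})\ \text{ at pin }(j,l),\qquad-\theta M^{l-\omega_j}\mathbf 1\{l>\omega_j\}\ \text{ at gauge }(j,l).$$

Let $\mathcal S$ consist of the patterns $s^\omega=\operatorname{sign}(\gamma^\omega)$, with thresholds $|\gamma_i^\omega|$. The patterns are distinct, because the clean pins determine $\omega$.

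*Large errors.* Every threshold is at least $\theta M$. Every feature in block $j$ is a multiple, by a factor at most one, of the feature of the clean pin $(j,\omega_j)$. Hence $w_i(\operatorname{supp}s^\omega)\le\sqrt2$, and A1 holds with $m=0$ for large $M$.

Let $\mu^0$ have the same pin entries as the $\mu^\omega$, and zeros elsewhere. Summing a geometric series gives

$$\|\mu^\omega-\mu^0\|^2\le4d\theta^2/3. \tag{8}$$

In particular, $\Delta\le2\theta\sqrt{4d/3}\le\theta M$ for large $M$, so every threshold is at least $\Delta$.

*Separation.* Take distinct $\omega,\omega'\in\mathcal C$, vectors $\gamma\in\Theta_{s^\omega}$ and $\gamma'\in\Theta_{s^{\omega'}}$, and any $\beta$. Put $r=\gamma-\gamma'-X\beta$. Consider a block $j$ where the words differ. By symmetry, assume $l=\omega_j<\omega'_j$.

Both $\gamma$ and $\gamma'$ vanish at gauge $(j,l)$. At pin $(j,l)$, the entry of $\gamma$ is zero and that of $\gamma'$ is at least $Hv_l/2$. If $|\beta_j|\ge v_l/4$, the gauge entry of $r$ has magnitude at least $\theta/4$. Otherwise the pin entry has magnitude at least $Hv_l/4\ge\theta/4$. At least $d/2$ blocks differ, so

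$$\Delta^2\ge\frac{d\theta^2}{32}=\frac{\sigma^2d}{256}\log\frac k{8d}.$$

*Impossibility.* Use Gaussian noise. By (8), the Kullback–Leibler divergence from $\mathcal N(\mu^\omega,\sigma^2I)$ to $\mathcal N(\mu^0,\sigma^2I)$ is at most $d\log(L/4)/12\le\frac16\log|\mathcal C|$. Fano's inequality gives

$$\mathcal E^*\ge1-\frac16-\frac{\log2}{\log|\mathcal C|}\ge\frac12. \qquad∎$$
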